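\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\EL}{\ensuremath{\mathcal{EL}_\bot}}
\newcommand{\ELU}{\ensuremath{\mathcal{ELU}_\bot}}
\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}}
\newcommand{\muALC}{\ensuremath{\mu\mathcal{ALC}^u}}
\newcommand{\Mod}{\mathit{Mod}}
\newcommand{\Sen}{\mathit{Sen}}
\newcommand{\Min}{\mathit{Min}}
\newcommand{\sig}{\mathit{sig}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\NN}{\mathbb{N}}

\title{Belief Revision, Minimal Change and Forgetting:\\
Symmetric Distances, Relevance and Uniform Interpolation
in Satisfaction Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

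\begin{document}
\maketitle

\begin{abstract}
Model-based revision keeps the models of the new information that lie
closest to the old knowledge base. In description logics, several particular
distances are known to give results that no finite knowledge base expresses.
We ask whether a better distance could avoid this. We consider all symmetric
distances with linearly ordered values whose revision satisfies Parikh's
relevance postulate. For satisfaction systems with renaming, erasure,
refutation and a coding property, we prove that some such distance has
finitely representable revisions if and only if the logic has uniform
interpolation. The operator can then be chosen to satisfy all the AGM
postulates. Over a countably infinite domain, the method gives three further
results. No such distance exists for \EL, for \ALC{} or for first-order
logic. Among the bisimulation-invariant extensions of \ALC{} with the
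universal role that are closed under its constructors and under
substitutions, the $\mu$-calculus is the least that has one. Among the
extensions of first-order logic with the usual closure properties,
second-order logic is the least that has one whose closest models are exactly
definable. Symmetry cannot be dropped from the impossibility result.
\end{abstract}

\section{Introduction}

An agent who learns something that contradicts her beliefs should change them
as little as possible. The AGM postulates~\cite{AGM,KM} constrain such a
change, and distances are the standard way of carrying it out: the revision
$T\circ T'$ retains the models of $T'$ that are nearest to those of
$T$~\cite{Dalal,LMS}. For the Hamming distance of propositional logic, this
amounts to dilating $T$ until it meets $T'$~\cite{BL}.

Aiguier, Atif, Bloch and Hudelot~\cite{AABH} took this idea to arbitrary
satisfaction systems by replacing dilations with \emph{relaxations}, which
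weaken a sentence step by step until it is a tautology. Their propositional
relaxations come from a distance between models. Their relaxations for
first-order logic ({\bf FOL}) and description logics (DLs) act on the syntax
instead, and their representation theorem gives a separate relation for each
knowledge base. It is natural to ask whether this retreat from a single
distance was necessary. The distances that have been tried in DLs often give
inexpressible results~\cite{CJKZ,LLMW,ZKNC}, but each of those findings leaves
room for another distance.

We answer this question for all symmetric distances with linearly ordered
values. Some requirement is needed to make it meaningful, since the discrete
metric, which discards all of $T$ at the first conflict, works in every logic.
We use Parikh's relevance postulate~\cite{Parikh} in its weak form: beliefs
that share no symbol with the other beliefs or with the new information are
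left as they are. Knowledge bases are finite, and first-order structures have
a countably infinite domain. The results are the following.

\begin{enumerate}
\item A regular satisfaction system with codings
(Definitions~\ref{def:regular} and~\ref{def:coding}) has a relevant
distance-based revision if and only if it has uniform interpolation, that is,
if and only if the result of forgetting a symbol is always expressible. With
Boolean connectives, this is also equivalent to having a symmetric relaxation
whose revision is relevant (Theorem~\ref{thm:main}).
\item There is no relevant distance-based revision in \EL, \ELU, \ALC,
$\mathcal{ALCOIQ}$ or {\bf FOL} (Theorem~\ref{thm:no}).
\item An extension of {\bf FOL} with the usual closure properties has a
relevant revision whose models are \emph{exactly} the closest ones if and only
if it is closed under second-order quantification (Theorem~\ref{thm:so}).
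\item Among the bisimulation-invariant languages of Definition~\ref{def:dl},
the least one with a relevant distance-based revision is \ALC{} with fixed
points and the universal role. It has a computable such operator satisfying all
the AGM postulates (Theorems~\ref{thm:mu1} and~\ref{thm:mu2}).
\end{enumerate}

That forgetting yields revision is known~\cite{QiDu}. The new direction is the
converse, and its difficulty is that relevance says nothing about a knowledge
base that does not split. Suppose that $T$ links a predicate $P$ to other
symbols, and that we learn that $P$ is empty. Relevance does not say which
beliefs about the other symbols survive. It does constrain revisions in the
\emph{opposite} direction, because an empty predicate is linked to nothing.
Symmetry carries this information back, and forces the operator to forget $P$.

Section~\ref{sec:systems} fixes the framework. Section~\ref{sec:revision}
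proves the characterization and applies it to propositional and first-order
logics and their fragments. Section~\ref{sec:dl} treats DLs with fixed points.
Earlier work is discussed in Section~\ref{sec:related}.

\section{Satisfaction systems}\label{sec:systems}

\subsection{Definition and examples}

Relevance refers to the symbols of a sentence. We therefore make explicit the
signatures that are implicit in~\cite{AABH}.

\begin{definition}[Satisfaction system]
Let $V$ be a countably infinite set of symbols, each $s\in V$ having a nonempty
set $D_s$ of values. A {\bf satisfaction system} over $V$ consists of a set
$\Sen$ of sentences, the set $\Mod=\prod_{s\in V}D_s$ of models, and a
relation $\models$ between them. Each sentence $\varphi$ has a finite signature
$\sig(\varphi)\subseteq V$, and its truth depends only on the values of these
symbols.
\end{definition}

A \emph{knowledge base} (KB) is a finite set $T$ of sentences. Its set of
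models is $\Mod(T)$, and it is \emph{consistent} if this set is nonempty. We
write $T\models T'$ and $T\equiv T'$ for inclusion and equality of sets of
models. The letters $\Sigma$, $\Gamma$ and $S$ denote finite sets of symbols.
A KB $T$ is \emph{over} $\Sigma$ if $\sig(T)\subseteq\Sigma$, and
\emph{$\Sigma$-free} if $\sig(T)\cap\Sigma=\emptyset$. Consistent KBs with
disjoint signatures have a consistent union, a fact we use without comment.

\begin{definition}[Regularity]\label{def:regular}
A satisfaction system is {\bf regular} if it has the following properties.
\begin{description}
\item[Renaming.] $V$ is partitioned into infinite sorts, and symbols of one
sort have the same set of values. For each sort-preserving permutation $\pi$ of
$V$, each sentence $\varphi$ has a renamed copy $\pi\varphi$, with the
corresponding signature and models.
\item[Erasure.] Each symbol has a distinguished \emph{null} value. For each
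$\Sigma$, some KB $N_\Sigma$ over $\Sigma$ says that all the symbols of $\Sigma$
are null. For each KB $T$, some KB $T[\Sigma:=0]$ over $\sig(T)\setminus\Sigma$
holds in a model iff $T$ holds once these symbols are made null.
\item[Refutation.] If $M\not\models\varphi$, then for each $\Gamma$ some KB is
inconsistent with $\varphi$ and true in a model that agrees with $M$ on
$\Gamma$.
\end{description}
The system is {\bf Boolean} if its sentences are closed under the Boolean
connectives.
\end{definition}

\begin{example}\label{ex:systems}
Propositional logic ({\bf PL}) and Horn logic with $\bot$ ({\bf HCL}) are
regular. The null value is \emph{false}, and sets of literals give Refutation.

In relational {\bf FOL} and in DLs all models have the domain $\NN$; a fixed
countable domain is also used in~\cite{ZKNC}. The null value of a predicate is
the empty relation. {\bf FOL}, with or without equality and with $\top$ and
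$\bot$, is regular.

The concepts of \EL{} are built from concept names, $\top$ and $\bot$ with
$\sqcap$ and $\exists r$. The logic \ELU{} adds $\sqcup$, and \ALC{} adds $\neg$
and $\forall r$. We call \emph{standard DLs} these three logics and the
extensions of \ALC{} by any of inverse roles, qualified number restrictions and
nominals. Their sentences are the inclusions $C\sqsubseteq D$, with or without
the assertions $a:C$ and $(a,b):r$. With fresh symbols $t,Q,Q'$, these three
kinds of sentences are refuted respectively by
\[
\{\top\sqsubseteq\exists t.(C\sqcap Q),\ Q\sqcap D\sqsubseteq\bot\},\quad
\{a:Q,\ Q\sqcap C\sqsubseteq\bot\},\quad
\{a:Q,\ b:Q',\ Q\sqcap\exists r.Q'\sqsubseteq\bot\}.
\]
Standard DLs are thus regular, except that individual names cannot be erased.
We shall never need to erase them.
\end{example}

\subsection{Knowledge bases and uniform interpolants}

A KB \emph{meets} a class $\K\subseteq\Mod$ if it has a model in $\K$. The class
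has \emph{support} $\Gamma$ if membership depends only on the values of the
symbols in the finite set $\Gamma$.

\begin{definition}[Description]
A KB $F$ {\bf describes} $\K$ if the KBs consistent with $F$ are precisely those
that meet $\K$.
\end{definition}

This holds when $\Mod(F)=\K$, but it is weaker. In a Boolean system it says that
$F$ axiomatizes the set of sentences true throughout $\K$. If $F$ describes
$\K$, then $F\cup X$ describes $\K\cap\Mod(X)$.

\begin{lemma}\label{lem:basic}
In a regular system, let $\K$ have support $\Gamma$.
\begin{enumerate}
\item[(a)] If every KB that meets $\K$ is consistent with $F$, then
$\K\subseteq\Mod(F)$. In particular, two KBs that describe a common class,
with or without a support, are equivalent.
\item[(b)] A KB that describes $\K$ is equivalent to a KB over $\Gamma$.
\item[(c)] Let $\K'$ also have support $\Gamma$, and let
$\Sigma\cap\Gamma=\emptyset$. If every $\Sigma$-free KB that meets $\K$ meets
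$\K'$, then every KB that meets $\K$ meets $\K'$.
\end{enumerate}
Only (b) uses Erasure.
\end{lemma}

\begin{proof}
(a) If some $M\in\K$ falsified some $\varphi\in F$, Refutation would give a KB
that meets $\K$ and is inconsistent with $F$. For the second statement, take for
$\K$ the set of models of either KB.

(b) Let $F$ describe $\K$ and put $E=\sig(F)\setminus\Gamma$. Let $\pi$ exchange
$E$ with fresh symbols. Then $\pi F$ also describes $\K$, so $F\equiv\pi F$.
Hence the truth of $F$ does not depend on $E$, and $F\equiv F[E:=0]$.

(c) Renaming the symbols of $\Sigma$ in a KB to fresh ones does not change which
of the two classes it meets.
\end{proof}

Let $\exists\Sigma.\K$ be the class of models that agree outside $\Sigma$ with a
member of $\K$. We write $\exists\Sigma.T$ for $\exists\Sigma.\Mod(T)$.

\begin{definition}[Uniform interpolation]
A {\bf uniform interpolant} of $T$ for $\Sigma$ is a KB that describes
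$\exists\Sigma.T$. The system has {\bf uniform interpolation} if one exists for
all $T$ and $\Sigma$.
\end{definition}

By Lemma~\ref{lem:basic}, a uniform interpolant is, up to equivalence, a KB over
$\sig(T)\setminus\Sigma$ that is consistent with the same $\Sigma$-free KBs as
$T$. So it suffices to forget one symbol at a time. In Boolean systems this is
the usual notion: the interpolant has the same $\Sigma$-free consequences as $T$.

\section{Minimal change in satisfaction systems}\label{sec:revision}

\subsection{AGM postulates and relevance}

An \emph{operator} maps two consistent KBs $T,T'$ to a KB $T\circ T'$. Its
results are therefore finite. We number the AGM postulates as in~\cite{AABH},
but read (G3) up to equivalence and take (G4) in its stronger, two-sided form.

\begin{description}
\item[(G1)] $T\circ T'$ is consistent.
\item[(G2)] $T\circ T'\models T'$.
\item[(G3)] If $T\cup T'$ is consistent, then $T\circ T'\equiv T\cup T'$.
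\item[(G4)] If $T_1\equiv T_2$ and $T'_1\equiv T'_2$, then
$T_1\circ T'_1\equiv T_2\circ T'_2$.
\item[(G5--G6)] If $(T\circ T')\cup T''$ is consistent, then it is equivalent to
$T\circ(T'\cup T'')$.
\end{description}
Parikh's postulate~\cite{Parikh} has a weak and a strong reading~\cite{PWCF}.
The weak one is:
\begin{description}
\item[(P)] If $T,T'$ are consistent and over $\Sigma$, and $X$ is consistent and
$\Sigma$-free, then $(T\cup X)\circ T'\equiv W\cup X$ for some KB $W$ over
$\Sigma$.
\end{description}
\emph{Strong} (P) requires in addition that $W\equiv T\circ T'$.

\subsection{Distances and relaxations}

\begin{definition}[Revision based on a distance]\label{def:distance}
A {\bf distance} is a symmetric map $d$ from $\Mod\times\Mod$ to a linearly
ordered set. A \emph{closest pair} for $T,T'$ is a pair at which $d$ attains its
minimum on $\Mod(T)\times\Mod(T')$. Let $\Min_d(T,T')$ be the set of second
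components of closest pairs. An operator is {\bf based on} $d$ if, for all
consistent $T,T'$, this set is nonempty and $T\circ T'$ describes it. The
operator is {\bf exact} for $d$ if moreover $\Mod(T\circ T')=\Min_d(T,T')$.
\end{definition}

We do not assume the triangle inequality, computability, or invariance under
isomorphism or renaming. In Boolean systems, revision based on a distance is
defined as in~\cite{LMS}, with the requirement that its results be finitely
axiomatized.

\begin{definition}[Symmetric relaxation]
A {\bf relaxation} maps each consistent KB $T$ to a KB $\rho(T)$ such that
$T\models\rho(T)$ and some iterate $\rho^k(T)$ is valid. It is {\bf symmetric}
if, for consistent $T,T'$, the KB $\rho(T)\cup T'$ is consistent exactly when
$T\cup\rho(T')$ is. It {\bf induces} the operator $T\circ T'=\rho^k(T)\cup T'$,
where $k$ is the least number making this KB consistent.
\end{definition}

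This is the notion of~\cite{AABH}, applied to a KB as a whole. Dilation by a
ball is an example of a symmetric relaxation. Both constructions have the
following property, which we call \emph{reciprocity}.

\begin{description}
\item[(R)] If $(T'\circ T)\cup X$ and $((T\cup X)\circ T')\cup X'$ are
consistent, then so are $(T\circ T')\cup X'$ and $((T'\cup X')\circ T)\cup X$.
\end{description}

For a distance, the premise and the conclusion both say that some closest pair
for $T,T'$ satisfies $X$ on the left and $X'$ on the right.

\begin{proposition}\label{prop:rec}
In a system with Refutation, every operator based on a distance or induced by a
symmetric relaxation satisfies (G1), (G2) and (R).
\end{proposition}

\begin{proof}
(G1) is immediate. (G2) is immediate for relaxations. For distances it follows
from Lemma~\ref{lem:basic}(a), since every KB consistent with $T\circ T'$ is
consistent with $T'$.

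Let $\delta(T,T')$ be the minimal distance in the first case, and the least
exponent $k$ in the second. It is symmetric; for relaxations, move the
applications of $\rho$ to the other side one at a time. It cannot decrease when
an argument is enlarged. Moreover, $(T\circ T')\cup X'$ is consistent iff
$T'\cup X'$ is consistent and $\delta(T,T'\cup X')=\delta(T,T')$.

The premise of (R) thus gives $\delta(T\cup X,T'\cup X')=\delta(T,T')$. The value
$\delta(T,T'\cup X')$ lies between these two, so all three are equal. This is
the conclusion of (R).
\end{proof}

\subsection{Revision and uniform interpolation}

Let $\Theta$ be a consistent KB over $\Sigma$. A \emph{specialization} of
$\Theta$ is a consistent KB over $\Sigma$ that entails $\Theta$. Suppose that
$\circ$ satisfies (G1), (G2) and (P). Then for each consistent $\Sigma$-free $X$
there is a specialization $W_X$ of $\Theta$ with
\begin{equation}\label{eq:W}
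(N_\Sigma\cup X)\circ\Theta\equiv W_X\cup X .
\end{equation}
The next lemma extracts information about an arbitrary KB $U$, which need not
split, from these revisions of split KBs.

\begin{lemma}\label{lem:key}
Let $\circ$ satisfy (G1), (G2), (P) and (R), and let $U$ be consistent with
$W_\emptyset$. Put
\[
F=\bigl((\Theta\cup U)\circ N_\Sigma\bigr)[\Sigma:=0].
\]
For every consistent $\Sigma$-free $X$, the KB $F\cup X$ is consistent iff
$W_X\cup U\cup X$ is consistent.
\end{lemma}

\begin{proof}
Write $N=N_\Sigma$ and $G=(\Theta\cup U)\circ N$. Since $G\models N$ and $X$ is
$\Sigma$-free, $F\cup X$ is consistent iff $G\cup X$ is.

Suppose that $G\cup X$ is consistent. By hypothesis, so is
$(N\circ\Theta)\cup U$. Apply (R) with $(\Theta,N,U,X)$ in place of
$(T,T',X,X')$. It follows that $((N\cup X)\circ\Theta)\cup U$ is consistent.
By~\eqref{eq:W}, this KB is equivalent to $W_X\cup U\cup X$.

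Conversely, suppose that $((N\cup X)\circ\Theta)\cup U$ is consistent. By (P) and
(G1), $\Theta\circ N$ is equivalent to a consistent KB over $\Sigma$. Hence
$(\Theta\circ N)\cup X$ is consistent. Now (R), applied to $(N,\Theta,X,U)$, shows
that $G\cup X$ is consistent.
\end{proof}

The lemma forgets $\Sigma$, but under a side condition $W_X$ that the operator
chooses. We remove its effect by coding a symbol with several groups of fresh
symbols, in such a way that separate information about each group says nothing
about the coded value.

\begin{definition}[Codings]\label{def:coding}
A system {\bf has codings} if, for each KB $T$ and symbol $s$, there are
\begin{itemize}
\item pairwise disjoint $\Sigma_1,\dots,\Sigma_k$, disjoint from
$\sig(T)\cup\{s\}$,
\item consistent KBs $\Theta_i$ over $\Sigma_i$, and
\item a map $c:\Mod\to D_s$ that depends only on $\Sigma_1\cup\dots\cup\Sigma_k$,
\end{itemize}
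with the following two properties.
\begin{enumerate}
\item Some KB $U$ satisfies $M\models U$ iff $M[s:=c(M)]\models T$, for all $M$.
\item For all specializations $W_i$ of $\Theta_i$, the map $c$ takes every value
of $D_s$ on $\Mod(W_1\cup\dots\cup W_k)$.
\end{enumerate}
\end{definition}

The property does not mention revision. We shall see that it follows from
ordinary closure under substitution, both for extensions of {\bf FOL} and for
bisimulation-invariant description languages.

\begin{theorem}\label{thm:main}
In a regular satisfaction system with codings, the following are equivalent.
\begin{enumerate}
\item[(1)] The system has uniform interpolation.
\item[(2)] Some operator based on a metric with values in $\NN\cup\{\infty\}$
satisfies (G1)--(G6) and strong (P).
\item[(3)] Some operator based on a distance satisfies (P).
\item[(4)] Some operator satisfies (G1), (G2), (P) and (R).
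\end{enumerate}
If the system is Boolean, they are also equivalent to:
\begin{enumerate}
\item[(5)] Some symmetric relaxation induces an operator that satisfies (P).
\end{enumerate}
Codings are used only for the implication from (4) to (1).
\end{theorem}

\begin{proof}
Clearly (2) implies (3). By Proposition~\ref{prop:rec}, each of (3) and (5)
implies (4).

\medskip\noindent\emph{(4) implies (1).}
Fix $T$ and $s$, and put $\K=\exists\{s\}.T$. An inconsistent $T$ is its own
interpolant, so let $T$ be consistent. Take a coding for $T$ and $s$. We
construct KBs $U_0,\dots,U_k$ with the following property.
\begin{quote}
$(H_i)$ For all specializations $W_{i+1},\dots,W_k$ of
$\Theta_{i+1},\dots,\Theta_k$ and every
$(\Sigma_{i+1}\cup\dots\cup\Sigma_k)$-free $X$, the KB
$U_i\cup W_{i+1}\cup\dots\cup W_k\cup X$ is consistent iff $X$ meets $\K$.
\end{quote}
Then $(H_k)$ says that $U_k$ describes $\K$.

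Let $U_0$ be the KB $U$ of the coding. Its models lie in $\K$. Conversely,
suppose that $M\models X$ and $M[s:=v]\models T$. Change $M$ on
$\Sigma_1\cup\dots\cup\Sigma_k$ so that every $W_j$ holds and $c$ has the value
$v$. The new model satisfies $U_0$ and $X$. This proves $(H_0)$.

Assume $(H_{i-1})$. Since $\K\neq\emptyset$, every specialization of $\Theta_i$ is
consistent with $U_{i-1}$. So Lemma~\ref{lem:key} applies to
\begin{equation}\label{eq:Ui}
U_i=\bigl((\Theta_i\cup U_{i-1})\circ N_{\Sigma_i}\bigr)[\Sigma_i:=0].
\end{equation}
To prove $(H_i)$ we may assume that $X$ is consistent. We may also assume that it
is $\Sigma_i$-free, because renaming the symbols of $\Sigma_i$ in $X$ to fresh
ones affects neither side of $(H_i)$. Then $Y=W_{i+1}\cup\dots\cup W_k\cup X$ is
consistent and $\Sigma_i$-free. By Lemma~\ref{lem:key}, $U_i\cup Y$ is consistent
iff $W_Y\cup U_{i-1}\cup Y$ is, where $W_Y$ is a specialization of $\Theta_i$. By
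$(H_{i-1})$, this holds iff $X$ meets $\K$.

\medskip\noindent\emph{(1) implies (2).}
Give each symbol a positive integer weight, and let $d(M,M')$ be the total weight
of the symbols on which $M$ and $M'$ differ. Call $S$ \emph{sufficient} for
consistent $T,T'$ if $T'$ meets $\exists S.T$. The set $\sig(T)$ is sufficient,
and if $S$ is sufficient then so is $S\cap\sig(T)$. Hence the family
$\mathcal S$ of sufficient sets of least weight is nonempty and consists of
subsets of $\sig(T)$. Moreover,
\begin{equation}\label{eq:min}
\Min_d(T,T')=\bigcup_{S\in\mathcal S}\bigl(\Mod(T')\cap\exists S.T\bigr).
\end{equation}
Take distinct powers of two as weights. Then $\mathcal S$ has a single member
$S$. Let $T\circ T'$ be the union of $T'$ and a uniform interpolant of $T$ for $S$,
chosen over $\sig(T)\setminus S$. This operator is based on $d$.

Proposition~\ref{prop:rec} gives (G1) and (G2). For the other postulates it is
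enough, by Lemma~\ref{lem:basic}(a), to compare the classes described. This
gives (G3) and (G4) at once. If $T''$ meets $\Min_d(T,T')$, then
$\Min_d(T,T'\cup T'')=\Min_d(T,T')\cap\Mod(T'')$, which gives (G5--G6).

Let $T,T',X$ be as in (P). A set is sufficient for $T\cup X,T'$ iff its
intersection with $\Sigma$ is sufficient for $T,T'$. So both revisions have the
same family $\mathcal S$. Its members lie in $\Sigma$, and so satisfy
$\exists S.(T\cup X)=(\exists S.T)\cap\Mod(X)$. Strong (P) now follows
from~\eqref{eq:min}.

In a Boolean system the union in~\eqref{eq:min} is described by a disjunction.
The same proof then works with all weights equal to $1$.

\medskip\noindent\emph{(1) implies (5) in Boolean systems.}
Put $B_k(T)=\bigcup_{|S|\leq k}\exists S.T$. Only subsets of $\sig(T)$ matter, so
$B_1(T)$ is described by a finite disjunction $\rho(T)$ of uniform interpolants.

We show by induction that $\rho^k(T)$ describes $B_k(T)$. Let $F$ describe
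$B_k(T)$. Given $X$ and $s$, let $\tilde X$ be $X$ with $s$ renamed to a fresh
symbol. Then $X$ meets $\exists\{s\}.F$ iff $\tilde X$ is consistent with $F$, iff
$\tilde X$ meets $B_k(T)$, iff $X$ meets $\exists\{s\}.B_k(T)$. Taking the union
over $s$ shows that $\rho(F)$ describes $B_{k+1}(T)$.

By Lemma~\ref{lem:basic}(a), $T\models\rho(T)$, and $\rho^k(T)$ is valid for
$k=|\sig(T)|$. The relaxation is symmetric, since $\rho(T)\cup T'$ is consistent
iff some models of $T$ and $T'$ differ on at most one symbol. It induces the
operator with unit weights, which satisfies (P).
\end{proof}

Under the hypotheses of Theorem~\ref{thm:main}, a weighted Hamming distance on
symbols is thus a universal test. If its revisions cannot all be described by
finite KBs, no other distance gives a relevant operator.

\subsection{Applications}

\subsubsection{Revision in {\bf PL} and {\bf HCL}}

Both logics have uniform interpolation. For {\bf HCL}, the reason is that
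projection preserves closure under intersection of models. In both logics, a KB
that describes a class with a support defines it, since finite sets of literals
are KBs. The proof of (2) therefore gives a Horn revision that is exact for a
metric and satisfies (G1)--(G6) and strong (P).

In {\bf PL}, Lemma~\ref{lem:key} gives a lower bound on size. Such bounds were
proved for particular operators in~\cite{CDLS}.

\begin{proposition}
Let an operator on {\bf PL} satisfy (G1), (G2), (P) and (R), and commute with
renaming up to equivalence. If $T\circ T'$ always has an equivalent of size
polynomial in the sizes of $T$ and $T'$, then every language in NP has Boolean
formulas of polynomial size.
\end{proposition}

\begin{proof}
Let $U$ be consistent and let $p_1,\dots,p_n$ be variables. Take fresh
$q_1,\dots,q_n$, let $\Sigma$ consist of these $2n$ variables, and let $N_\Sigma$
be the set of their negations. Put
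$\Theta=\{p_i\Leftrightarrow\neg q_i,\ q_i\Leftrightarrow\neg p_i\mid i\leq n\}$.

Exchanging $p_i$ with $q_i$ fixes $\Theta$ and $N_\Sigma\cup X$, so it fixes $W_X$
up to equivalence. These exchanges generate a group that acts transitively on the
assignments to $\Sigma$ satisfying $\Theta$. Hence $W_X\equiv\Theta$. By
Lemma~\ref{lem:key}, $F$ is equivalent to $\exists p_1\dots\exists p_n.U$. So this
quantified formula has a quantifier-free equivalent of polynomial size. By the
Cook--Levin construction, the words of each length in an NP language are defined
by such a quantified formula of polynomial size.
\end{proof}

\subsubsection{Revision in {\bf FOL} and standard DLs}

\begin{theorem}\label{thm:no}
In the standard DLs, and in relational {\bf FOL} with or without equality, over
the domain $\NN$, no operator satisfies (G1), (G2), (P) and (R). In particular,
(P) fails for every operator based on a distance or induced by a symmetric
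relaxation.
\end{theorem}

\begin{proof}
We first choose a consistent $\Theta$ over a set $\Sigma$ of predicates that
contains a unary $P$, with this property:
\begin{quote}
$(\ast)$ For every specialization $W$ of $\Theta$ and every infinite, co-infinite
$Z\subseteq\NN$, some model of $W$ interprets $P$ as $Z$.
\end{quote}
Since the domain can be permuted, it suffices that each $W$ have one model in
which $P$ is infinite and co-infinite. In {\bf FOL}, let $\Theta$ say that $<$ is
irreflexive and transitive, and that above each element there are elements inside
and outside $P$. In a standard DL, let
\[
\Theta=\{\top\sqsubseteq\exists t.P,\ \top\sqsubseteq\exists t.Q,\
P\sqcap Q\sqsubseteq\bot\},\qquad\Sigma=\{P,Q,t\}.
\]
A specialization contains no individual name, so it holds in the disjoint union
of countably many copies of any of its models. This gives $(\ast)$.

Take $A,B,r$ outside $\Sigma$, and put
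\begin{equation}\label{eq:U}
U=\{B\sqsubseteq P,\ \exists r.P\sqsubseteq P,\ A\sqcap P\sqsubseteq\bot\}.
\end{equation}
For $n\geq0$, let $\varphi_n$ be the sentence
$A\sqcap(\exists r.)^nB\sqsubseteq\bot$, which says that no $r$-path of length $n$
leads from $A$ to $B$. In {\bf FOL}, use the usual translations. Let $\K$ be the
class of models of all the $\varphi_n$, and let $\K_\infty$ consist of those in
which $A$ and $B$ are infinite.

Every model of $U$ is in $\K$. Conversely, let $M\in\K_\infty$. The set $Z$ of
elements from which $B$ is reachable contains $B$ and avoids $A$. By $(\ast)$, for
each specialization $W$ we can change $M$ on $\Sigma$ into a model of $W\cup U$.

Suppose that an operator satisfies the four postulates. Then
Lemma~\ref{lem:key} applies and gives a $\Sigma$-free KB $F$ such that, for all
$\Sigma$-free $X$,
\[
X\text{ meets }\K_\infty\ \Longrightarrow\ F\cup X\text{ is consistent}\
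\Longrightarrow\ X\text{ meets }\K .
\]
By Lemma~\ref{lem:basic}(c), this holds for all $X$. By Lemma~\ref{lem:basic}(a),
$\K_\infty\subseteq\Mod(F)$ and $F\models\varphi_n$ for every $n$.

By the L\"owenheim--Skolem theorem, $F$ is then a first-order consequence of the
$\varphi_n$ together with the sentences saying that $A$ and $B$ are infinite. By
compactness, for some $m$ only $\varphi_0,\dots,\varphi_m$ are needed among the
$\varphi_n$. Consider infinitely many disjoint paths of length $m+1$, with $A$ the
set of their first elements and $B$ the set of their last elements. This structure
satisfies $F$ and falsifies $\varphi_{m+1}$, a contradiction.
\end{proof}

\begin{remark}
Without equality and nominals, consistency and entailment over $\NN$ are the
usual ones. The proof of Proposition~\ref{prop:rec} does not depend on the domains
of the models. For these logics, Theorem~\ref{thm:no} therefore also covers
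distances between structures with arbitrary domains.
\end{remark}

The discrete metric shows that (P) is needed in Theorem~\ref{thm:no}. Symmetry is
needed too.

\begin{proposition}\label{prop:asym}
If symmetry is omitted from Definition~\ref{def:distance}, then relational
{\bf FOL} without equality has a distance-based operator that satisfies
(G1)--(G6) and strong (P).
\end{proposition}

\begin{proof}
Let $\mathfrak A$ be a countable structure for $S$ and $\mathfrak B$ one for
$V\setminus S$. Their \emph{$S$-product} $\mathfrak A\otimes\mathfrak B$ has the
product domain. The symbols of $S$ are read on the first coordinates and the
others on the second. As in~\cite{FV}, induction on formulas shows that the truth
of $T$ in $\mathfrak A\otimes\mathfrak B$ is a finite disjunction of conditions
``$\mathfrak A\models\alpha_j$ and $\mathfrak B\models\beta_j$'', where $\alpha_j$
and $\beta_j$ are equality-free and use only symbols of $T$. Let $F_S(T)$ be the
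disjunction of those $\beta_j$ for which $\alpha_j$ is consistent. It holds in
$\mathfrak B$ iff $\mathfrak A\otimes\mathfrak B\models T$ for some $\mathfrak A$.

Equality-free sentences keep their truth value when a structure is pulled back
along a surjection. Hence $F_\emptyset(T)\equiv T$, and $F_{\sig(T)}(T)$ is valid
for consistent $T$. Also $F_S(T)\equiv F_{S\cap\sig(T)}(T)$.

We claim that a KB $Y$ is consistent with $F_S(T)$ iff some $M'\models Y$ agrees
outside $S$ with some $M\models T$ isomorphic to an $S$-product. From right to
left, the second factor satisfies $F_S(T)$, and hence so does $M'$. From left to
right, let $M_0$ satisfy $Y$ and $F_S(T)$. Let $\mathfrak B$ be its reduct to
$V\setminus S$, and choose $M=\mathfrak A\otimes\mathfrak B\models T$. Let $M'$ be
the pullback of $M_0$ along the second projection, and identify the common domain
with $\NN$.

Let $d(M,M')$ be the least $|S|$ such that $M$ is isomorphic to an $S$-product and
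agrees with $M'$ outside $S$, or $\infty$ if there is none. Let $\mathcal S$ consist
of the sets $S$ of least size with $F_S(T)$ consistent with $T'$. They lie in
$\sig(T)$. By the claim, $T'\cup\{\bigvee_{S\in\mathcal S}F_S(T)\}$ describes
$\Min_d(T,T')$. The postulates (G1)--(G6) follow as in Theorem~\ref{thm:main},
where their proof did not use symmetry.

Finally, let $T,T',X$ be as in (P). For all $S$ we have
$F_S(T\cup X)\models F_{S\cap\Sigma}(T)$. For $S\subseteq\Sigma$ we have
$F_S(T\cup X)\equiv\{F_S(T)\}\cup X$. So $T$ and $T\cup X$ give the same family
$\mathcal S$, and strong (P) holds.
\end{proof}

\subsubsection{Revision in extensions of {\bf FOL}}

We now determine how much must be added to {\bf FOL}.

\begin{definition}[Extension of {\bf FOL}]\label{def:ext}
An {\bf extension of FOL} is a Boolean satisfaction system over the relational
structures on $\NN$ that contains {\bf FOL} with equality. Its sentences are
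invariant under isomorphism and closed, with the expected signatures, under:
\begin{itemize}
\item renaming and substitution of first-order formulas for predicates;
\item individual quantification: for each sentence $\varphi$ and unary $B$, some
sentence holds in $M$ iff $M[B:=\{b\}]\models\varphi$ for some $b\in\NN$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:so}
Every extension of {\bf FOL} is regular and has codings, so
Theorem~\ref{thm:main} applies to it. Moreover, it has an operator that satisfies
(P) and is exact for some distance if and only if it is closed under second-order
quantification. Second-order logic is therefore the least extension of {\bf FOL},
in expressive power over $\NN$, that has such an operator.
\end{theorem}

\begin{proof}
Substitution of $\bot$ gives Erasure and negation gives Refutation. Let us code a
predicate $s$ of arity $n$. Let $\Theta_1$ say that a fresh predicate is the graph
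of an injective function $f$ of $n+2$ arguments. Let $\Theta_2$ be the first-order
KB about fresh symbols $P,<$ used in Theorem~\ref{thm:no}. It still has property
$(\ast)$, by invariance under isomorphism. Put
$c=\{\bar x\mid\exists y\,P(f(\bar x,y,y))\}$. Substitution gives the KB $U$.

Given $R\subseteq\NN^n$ and any injective $f$, the set
\[
Z=\{f(\bar x,y,y)\mid\bar x\in R,\ y\in\NN\}\cup
\{f(\bar x,y,y+1)\mid\bar x\in\NN^n,\ y\in\NN\}
\]
is infinite and co-infinite. By $(\ast)$, every specialization of $\Theta_2$ allows
$P=Z$, and then $c=R$. So we have a coding.

If the logic is closed under second-order quantification, each $\exists S.T$ is
the class of models of a sentence. The operator of Theorem~\ref{thm:main}(2) is
then exact, by~\eqref{eq:min}. Conversely, let $\circ$ satisfy (P) and be exact for
a distance. We proceed in three steps.

\medskip\noindent\emph{Step 1: some sentence says that $\prec$ is a linear order
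of type $\omega$.}
By Theorem~\ref{thm:main}, the KB $U$ of~\eqref{eq:U} has a uniform interpolant $F$
for $\{P\}$. The class $\exists\{P\}.U$ is the class of models of all the
$\varphi_n$. By Lemma~\ref{lem:basic}(a), $F$ holds in this class and entails each
$\varphi_n$. So $F$ says exactly that no $r$-path leads from $A$ to $B$.
Substitute the first element of $\prec$ for $A$ and its successor relation for $r$.
With individual quantification over $B$ and negation, we can say that $\prec$ is a
linear order in which every element is reachable from the first.

\medskip\noindent\emph{Step 2: in Lemma~\ref{lem:key}, each model $M'$ of
$(\Theta\cup U)\circ N_\Sigma$ satisfies the same $\Sigma$-free sentences as some
model $M$ of $U$.}
By exactness, there is a closest pair $(M,M')$ for $\Theta\cup U,N_\Sigma$. Since
$(N_\Sigma\circ\Theta)\cup U$ is consistent, adding $U$ to $\Theta$ does not
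increase the minimal distance to $N_\Sigma$. So $(M,M')$ is a closest pair for
$\Theta,N_\Sigma$. If $\varphi$ is $\Sigma$-free and true in $M$, it is therefore a
closest pair for $\Theta\cup\{\varphi\},N_\Sigma$ as well. Then $M'$ satisfies
$(\Theta\cup\{\varphi\})\circ N_\Sigma$, which entails $\varphi$ by (P). Negation
gives the converse.

\medskip\noindent\emph{Step 3: each class $\K=\exists\{s\}.T$ is definable.}
We may assume that $T$ is consistent. Take the KBs $U_i$ of~\eqref{eq:Ui}. As $U_k$
describes $\K$, we have $\K\subseteq\Mod(U_k)$. It remains to show
$\Mod(U_i)\subseteq\K$ for all $i$. This holds for $i=0$.

Assume it for $i-1$, and let $M'\models U_i$. Make the symbols of $\Sigma_i$ null in
$M'$, and interpret a fresh $\prec$ as the usual order of $\NN$. This changes
neither the truth of $U_i$ nor membership in $\K$. Now $M'$ satisfies
$(\Theta_i\cup U_{i-1})\circ N_{\Sigma_i}$. By Step~2, it satisfies the same
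$\Sigma_i$-free sentences as some $M\models U_{i-1}$, and $M\in\K$ by induction.

By Step~1, $\prec$ has type $\omega$ in $M$ too. The order isomorphism between $M$
and $M'$ preserves every predicate outside $\Sigma_i$, because the $j$-th element
of the order is first-order definable for each $j$. The class $\K$ is closed under
isomorphism and does not depend on $\Sigma_i$. Hence $M'\in\K$.

\medskip
Finally, second-order logic is an extension of {\bf FOL}. Each of its sentences is
equivalent to a first-order sentence preceded by second-order quantifiers. So it is
contained in every extension closed under these quantifiers.
\end{proof}

\section{Fixed points and the associated revision operator in DL}\label{sec:dl}

For DLs a decidable extension is enough. We write $u$ for the universal role
$\NN\times\NN$, called $r_\top$ in~\cite{AABH}, and $o$ for a name of the element
$0$. Both are logical symbols. The set $V$ consists of concept names and role
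names.

A \emph{bisimulation} for a set of symbols relates elements of two structures.
Related elements agree on the concept names of the set and, for each of its roles,
every successor of either element is related to a successor of the other. It is
\emph{global} if every element of either structure is related to some element of
the other.

\subsection{Description languages}

\begin{definition}[Description language]\label{def:dl}
A {\bf description language} is a set of concepts $C$, each with a finite
signature and an extension $C^M\subseteq\NN$ in each model $M$. It contains the
concept names, $\top$ and $\bot$, and is closed, with the expected signatures,
under:
\begin{itemize}
\item the Boolean operations, $\exists r$ for role names $r$, and $\exists u$;
\item renaming and substitution of concepts for concept names;
\item replacement of a role name by the empty role, or by a role name whose
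domain is restricted to a concept.
\end{itemize}
Each $C$ is invariant under global bisimulations for $\sig(C)$. The sentences are
the assertions $o:C$.
\end{definition}

The inclusion $C\sqsubseteq D$ is the sentence $o:\forall u.(\neg C\sqcup D)$. By
invariance under isomorphism, it is valid iff $o:C$ entails $o:D$. We write
\muALC{} for the description language obtained from \ALC{} by adding $u$ and the
fixed points $\mu Y.C$ and $\nu Y.C$, where $Y$ occurs positively in $C$.

The next lemma uses the standard definition of a greatest fixed point by a
bisimulation quantifier; see~\cite{DH,DL}.

\begin{lemma}\label{lem:fix}
In a description language, let $C$ be monotone in the concept name $P$, and put
$H=P\sqcap\forall u.(\neg P\sqcup C)$. Let $E$ be a $P$-free concept such that
$H\sqsubseteq E$ is valid. Suppose that, for all $P$-free $D$, the validity of
$H\sqsubseteq D$ implies that of $E\sqsubseteq D$. Then $E$ defines the greatest
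fixed point of $C$ with respect to $P$.
\end{lemma}

\begin{proof}
If $P$ is interpreted as the greatest fixed point, then $H$ and $P$ have the same
extension. Since $E$ is $P$-free, it contains this fixed point in every model.

In any model where $H$ is nonempty, $P=H\subseteq E$. By monotonicity,
$H\subseteq C\subseteq C[P:=E]$ in that model. So $H\sqsubseteq C[P:=E]$ is valid,
and hence so is $E\sqsubseteq C[P:=E]$. By the Knaster--Tarski theorem, $E$ is
contained in the greatest fixed point.
\end{proof}

\begin{theorem}\label{thm:mu1}
Every description language is regular, is Boolean and has codings, so
Theorem~\ref{thm:main} applies to it. If it satisfies the conditions of that
theorem, it expresses every concept of \muALC.
\end{theorem}

\begin{proof}
The closure properties make the system regular and Boolean. Take fresh $Q,t,t'$
and the three KBs
\[
\Theta_1=\{o:Q\sqcap\exists u.\neg Q\},\qquad
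\Theta_2=\{\top\sqsubseteq\exists t.\top\},\qquad
\Theta_3=\{\top\sqsubseteq\exists t'.\top\}.
\]
Any two models of $\Theta_i$ have a global bisimulation for its single symbol that
relates $0$ to $0$. So every specialization of $\Theta_i$ is equivalent to
$\Theta_i$.

Code a concept name by $\exists t.Q$. Every set is obtained: put $Q=\{0\}$, and let
$t$ send the members of the set to $0$ and the other elements to $1$. Code a role
name by $t'$ with its domain restricted to $\exists t.Q$. Every relation $R$ is
obtained: make $\exists t.Q$ the domain of $R$, and let $t'$ be $R$ with a loop
added at each element outside that domain. The required KBs $U$ exist by
substitution.

With uniform interpolation, an interpolant of $\{o:H\}$ for $\{P\}$ gives the
concept $E$ of Lemma~\ref{lem:fix}. So the language is closed under greatest fixed
points and, by duality, under least ones. The last claim follows by induction on
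concepts, free variables being treated as concept names.
\end{proof}

\subsection{Forgetting in \muALC}

We use the following theorem of D'Agostino and Hollenberg~\cite{DH}, which concerns
structures with arbitrary domains.

\begin{quote}
For each $u$-free concept $K$ of \muALC{} and each concept name $P$, one can
compute a $u$-free concept $\tilde\exists P.K$ over $\sig(K)\setminus\{P\}$. It
holds at an element iff that element is bisimilar, for $\sig(K)\setminus\{P\}$, to
an element satisfying $K$ in some structure.
\end{quote}

We need to extend it to the universal role and to the forgetting of role names.
Write $M\sim_S M'$ if some global bisimulation for $V\setminus S$ relates $0$ to
$0$.

\begin{lemma}\label{lem:forget}
For each concept $C$ of \muALC{} and each symbol $s$, one can compute a concept $E$
over $\sig(C)\setminus\{s\}$ with two properties: $C\sqsubseteq E$ is valid, and
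whenever $0\in E^M$ there is $M'\sim_{\{s\}}M$ with $0\in C^{M'}$.
\end{lemma}

\begin{proof}
Call a concept \emph{flat} if it is a Boolean combination of concepts $D$ and
$\exists u.D$, where $D$ is $u$-free. We first treat flat concepts. The statement is
preserved by disjunction, so we may assume that
\[
C=D_0\sqcap\forall u.G\sqcap\exists u.D_1\sqcap\dots\sqcap\exists u.D_n,
\]
where $G$ and the $D_i$ are $u$-free, and that $s\in\Gamma=\sig(C)$. Let
$r_1,\dots,r_l$ be the roles of $\Gamma$. Put $D_{n+1}=\top$ and
\[
K_i=D_i\sqcap\nu Y.(G\sqcap\forall r_1.Y\sqcap\dots\sqcap\forall r_l.Y)
\qquad(0\leq i\leq n+1).
\]
Thus $K_i$ says that $D_i$ holds here and that $G$ holds at all reachable elements.
After adding tautologies we have $\sig(K_i)=\Gamma$.

\medskip\noindent\emph{Step 1: forgetting $s$ in $K_i$.}
A \emph{witness} for an element $x$ of $M$ is a structure with a root satisfying
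$K_i$, from which all elements are reachable through the roles of $\Gamma$. It comes
with a bisimulation for $\Gamma\setminus\{s\}$ that relates its root to $x$ and each
of its elements to some element of $M$. We construct $E_i$ over
$\Gamma\setminus\{s\}$ such that $K_i\sqsubseteq E_i$ is valid and each $x\in E_i^M$
has a witness.

If $s$ is a concept name, take $E_i=\tilde\exists s.K_i$. To get a witness, restrict
the structure given by the theorem above to its reachable part.

If $s$ is a role name, take fresh $t$ and $P$. Obtain $K'_i$ from $K_i$ by replacing
each $\exists s.D$ with $\exists t.(P\sqcap D)$ and each $\forall s.D$ with
$\forall t.(\neg P\sqcup D)$. So $K'_i$ expresses $K_i$ with $s$ read as the set of
$t$-edges that end in $P$. Let $E_i$ be $\tilde\exists P.K'_i$ with $t$ replaced by
$u$. Then $E_i^M=(\tilde\exists P.K'_i)^{M^+}$, where $M^+$ is $M$ with $t$
interpreted as $\NN\times\NN$.

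Suppose that $x\in K_i^M$. On $\NN\times\{0,1\}$, read the symbols of
$\Gamma\setminus\{s\}$ on the first coordinates, and put $P=\NN\times\{1\}$. Let $t$
lead from $(y,a)$ to $(z,b)$ iff $b=0$ or $(y,z)\in s^M$. With $s$ read as above,
the first projection is a bisimulation with $M$ for $\Gamma$, so $(x,0)$ satisfies
$K'_i$. It is also a bisimulation with $M^+$ for $(\Gamma\setminus\{s\})\cup\{t\}$.
Hence $x\in E_i^M$.

Suppose that $x\in E_i^M$. In $M^+$, the element $x$ is bisimilar for
$(\Gamma\setminus\{s\})\cup\{t\}$ to an element satisfying $K'_i$ in some structure.
In that structure, define $s$ as the set of $t$-edges ending in $P$, and keep the
part reachable through the roles of $\Gamma$. Since $s\subseteq t$, each remaining
element is related to an element of $M$. So we have a witness.

\medskip\noindent\emph{Step 2: forgetting $s$ in $C$.}
Put
\[
E=E_0\sqcap\forall u.E_{n+1}\sqcap\exists u.E_1\sqcap\dots\sqcap\exists u.E_n .
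\]
Then $C\sqsubseteq E$ is valid. Let $0\in E^M$. Form the disjoint union $L$ of a
witness for $E_0$ at $0$, one witness for each of $E_1,\dots,E_n$, and a witness for
$E_{n+1}$ at every element of $M$. The root $a$ of the first witness satisfies $C$
in $L$. The union $Z$ of the bisimulations is a global bisimulation between $M$ and
$L$ for $\Gamma\setminus\{s\}$, and $(0,a)\in Z$.

Make $Z$ into a structure. A symbol of $\Gamma\setminus\{s\}$ holds when it holds on
both coordinates. The symbol $s$ is read on the second coordinates, and the symbols
outside $\Gamma$ on the first. The first projection is then a global bisimulation
for $V\setminus\{s\}$, and the second is one for $\Gamma$. Indeed, an edge of a role
in $\Gamma\setminus\{s\}$ lifts because $Z$ is a bisimulation, and an edge of any
other role lifts because $Z$ is global. So $(0,a)$ satisfies $C$.

It remains to make the domain countable. Put $C$ in negation normal form, and fix a
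positional winning strategy of the verifier in its evaluation game. Take a countable
subset of $Z$ that contains $(0,a)$ and projects onto $\NN$. Close it under the moves
of the strategy and under chosen lifts of the edges of $M$ for the roles other than
$s$. The subset stays countable. In the induced substructure the strategy still wins,
since the falsifier has only lost moves, and the first projection is still a global
bisimulation for $V\setminus\{s\}$. Identifying its domain with $\NN$, and $(0,a)$
with $0$, gives $M'$.

\medskip\noindent\emph{Step 3: every concept has a computable flat equivalent over
its signature.}
In each model, $\exists u.D$ is either empty or the whole domain. A case distinction
on these subconcepts shows that flat concepts are closed, up to equivalence, under
$\exists r$ and $\exists u$. They are also closed under the Boolean operations.

Let $C$ be flat and monotone in $P$. The concept $H$ of Lemma~\ref{lem:fix} has a
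flat equivalent. Apply Steps~1 and~2 to it with $s=P$. As $P$ is a concept name, the
resulting $E$ is flat. By invariance under global bisimulation, $E$ satisfies the
hypotheses of Lemma~\ref{lem:fix} in \muALC. So it defines the greatest fixed point
of $C$. Least fixed points follow by duality, and induction on concepts completes
the proof.
\end{proof}

\subsection{The revision operator}

\begin{theorem}\label{thm:mu2}
The language \muALC{} has a computable operator that satisfies (G1)--(G6) and strong
(P), is induced by a symmetric relaxation, and is exact for the distance
\[
d(M,M')=\min\{|S|\mid M\sim_S M'\}\qquad(\min\emptyset=\infty).
\]
It is therefore the least description language that has a distance-based operator
satisfying (P).
\end{theorem}

\begin{proof}
A KB $T$ is equivalent to a single sentence $o:C$. Apply Lemma~\ref{lem:forget}
successively to the symbols of $S\cap\sig(T)$. This gives a KB $F_S$ over
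$\sig(T)\setminus S$ with
\begin{equation}\label{eq:FS}
\Mod(F_S)=\{M\mid M\sim_S M'\text{ for some }M'\models T\}.
\end{equation}
The inclusion from left to right follows by composing bisimulations. The other holds
because $T\models F_S$ and $F_S$ is $S$-free.

By~\eqref{eq:FS}, $F_S$ is consistent with the same $S$-free KBs as $T$, so it is a
uniform interpolant. The operator with unit weights of Theorem~\ref{thm:main} adds to
$T'$ the disjunction of the $F_S$ with $S\subseteq\sig(T)$ and $|S|=m$, where $m$ is
the least number giving a consistent result. By the proof of that theorem, it
satisfies the postulates and is induced by a symmetric relaxation. By~\eqref{eq:FS},
its set of models is exactly $\Min_d(T,T')$.

The $F_S$ are computable. Consistency is decidable: forget all the symbols, and
evaluate the resulting concept in the structure with one element. So the operator is
computable. The last statement follows from Theorem~\ref{thm:mu1}.
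\end{proof}

\begin{example}
Let $T=U\cup\{o:B\}$, with $U$ as in~\eqref{eq:U}, and let
$T'=\{P\sqsubseteq\bot\}$. Since $T\models o:P$, the symbol $P$ has to be forgotten,
and forgetting it is enough. Hence
\[
T\circ T'\equiv\{P\sqsubseteq\bot,\ \ o:B,\ \
A\sqcap\mu Y.(B\sqcup\exists r.Y)\sqsubseteq\bot\}.
\]
The agent still believes that $B$ cannot be reached from $A$. Both inputs are written
in \EL, but no first-order sentence expresses this belief.
\end{example}

\section{Related work}\label{sec:related}

Representation theorems for revision in general logics are given
in~\cite{AABH,FRS}. They associate a preference relation with each KB, and
in~\cite{FRS} the expressibility of its minimal models is one of the conditions
imposed on it. Lehmann, Magidor and Schlechta~\cite{LMS} characterize the operators
that come from a single distance, and (R) is in the spirit of their loop condition.
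Distances for the modal logic S5 are studied in~\cite{ABH}. These works relate
operators to preferences or distances. Theorem~\ref{thm:main} concerns the logics in
which suitable operators exist.

The closest negative results are those of Zheleznyakov, Kharlamov, Nutt and
Calvanese~\cite{ZKNC}, who prove inexpressibility in DL-Lite for a family of semantics
built from differences of atoms or of symbols. Results of the same kind for other DLs
and other change operations appear in~\cite{CJKZ,LLMW}. Theorem~\ref{thm:no} differs in
quantifying over all distances. It does not subsume these results, which include
pointwise update and partially ordered distances.

The passage from forgetting to revision follows Dalal~\cite{Dalal} and, in DLs, Qi and
Du~\cite{QiDu}. We add weights in order to dispense with disjunction. Forgetting is
related to propositional update in~\cite{DJP}. Kourousias and Makinson~\cite{KMak} use
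interpolation to analyse language splitting. Gabbay and Schlechta~\cite{GS} connect
semantic interpolation, Hamming distances and Parikh's postulate on product spaces. We
know of no earlier proof that relevant distance-based revision requires uniform
interpolation.

The failure of uniform interpolation in {\bf FOL} and for \ALC{} terminologies is well
known~\cite{LW,tCC}. Lutz and Wolter~\cite{LW} point to fixed points as a remedy.
Lemmas~\ref{lem:fix} and~\ref{lem:forget} adapt the theory of bisimulation
quantifiers~\cite{DH,DL}, and we claim no novelty for the interpolation properties of
the $\mu$-calculus. The contribution of Section~\ref{sec:dl} is that postulates on
revision single out this logic.

\section{Conclusion}

We have shown that, in regular satisfaction systems with codings, finite knowledge bases
can be revised by a symmetric distance that respects relevance exactly when symbols can
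be forgotten. In {\bf FOL} and the standard DLs no choice of distance achieves this.
Relevant operators for these logics, whether or not they are built from relaxations,
must therefore give up reciprocity.

We have also identified the least languages in which the distance can be kept. Among
description languages it is \muALC, where revision is computable. Among extensions of
{\bf FOL}, when the closest models must be defined exactly, it is second-order logic.

Our proofs use linearly ordered distances and, for {\bf FOL} and DLs, infinite domains.
Partially ordered distances and revision over finite structures are not covered.
Proposition~\ref{prop:asym} shows that asymmetric distances behave differently, and we
do not know which DLs admit a relevant one.

\begin{thebibliography}{99}\small

\bibitem{ABH} C.~Aguilera-Ventura, J.~Ben-Naim, A.~Herzig, Minimal change in modal logic
S5, in: AAAI, 2025.

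\bibitem{AABH} M.~Aiguier, J.~Atif, I.~Bloch, C.~Hudelot, Belief revision, minimal change
and relaxation: A general framework based on satisfaction systems, and applications to
description logics, Artificial Intelligence 256 (2018); arXiv:1502.02298.

\bibitem{AGM} C.~Alchourr\'on, P.~G\"ardenfors, D.~Makinson, On the logic of theory
change: Partial meet contraction and revision functions, Journal of Symbolic Logic 50
(1985).

\bibitem{BL} I.~Bloch, J.~Lang, Towards mathematical morpho-logics, in: Technologies for
Constructing Intelligent Systems 2, 2002.

\bibitem{CDLS} M.~Cadoli, F.~Donini, P.~Liberatore, M.~Schaerf, The size of a revised
knowledge base, Artificial Intelligence 115 (1999).

\bibitem{CJKZ} B.~Cuenca Grau, E.~Jim\'enez-Ruiz, E.~Kharlamov, D.~Zheleznyakov, Ontology
evolution under semantic constraints, in: KR, 2012.

\bibitem{DH} G.~D'Agostino, M.~Hollenberg, Logical questions concerning the
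$\mu$-calculus: Interpolation, Lyndon and {\L}o\'s--Tarski, Journal of Symbolic Logic 65
(2000) 310--332.

\bibitem{DL} G.~D'Agostino, G.~Lenzi, An axiomatization of bisimulation quantifiers via
the $\mu$-calculus, Theoretical Computer Science 338 (2005).

\bibitem{Dalal} M.~Dalal, Investigations into a theory of knowledge base revision:
Preliminary report, in: AAAI, 1988.

\bibitem{DJP} J.~Delgrande, Y.~Jin, F.~J.~Pelletier, Compositional belief update, Journal
of Artificial Intelligence Research 32 (2008).

\bibitem{FRS} F.~M.~Falakh, S.~Rudolph, K.~Sauerwald, AGM belief revision, semantically,
arXiv:2112.13557.

\bibitem{FV} S.~Feferman, R.~Vaught, The first order properties of products of algebraic
systems, Fundamenta Mathematicae 47 (1959).

\bibitem{GS} D.~Gabbay, K.~Schlechta, Semantic interpolation, arXiv:0906.4082.

\bibitem{KM} H.~Katsuno, A.~Mendelzon, Propositional knowledge base revision and minimal
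change, Artificial Intelligence 52 (1991).

\bibitem{KMak} G.~Kourousias, D.~Makinson, Parallel interpolation, splitting, and
relevance in belief change, Journal of Symbolic Logic 72 (2007).

\bibitem{LMS} D.~Lehmann, M.~Magidor, K.~Schlechta, Distance semantics for belief
revision, Journal of Symbolic Logic 66 (2001) 295--317.

\bibitem{LLMW} H.~Liu, C.~Lutz, M.~Mili\v{c}i\'c, F.~Wolter, Foundations of instance
level updates in expressive description logics, Artificial Intelligence 175 (2011).

\bibitem{LW} C.~Lutz, F.~Wolter, Foundations for uniform interpolation and forgetting in
expressive description logics, in: IJCAI, 2011; arXiv:1104.2825.

\bibitem{Parikh} R.~Parikh, Beliefs, belief revision, and splitting languages, in: Logic,
Language and Computation, vol.~2, CSLI, 1999.

\bibitem{PWCF} P.~Peppas, M.-A.~Williams, S.~Chopra, N.~Foo, Relevance in belief
revision, Artificial Intelligence 229 (2015).

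\bibitem{QiDu} G.~Qi, J.~Du, Model-based revision operators for terminologies in
description logics, in: IJCAI, 2009.

\bibitem{tCC} B.~ten Cate, J.~Comer, Interpolation in first-order logic,
arXiv:2510.03822.

\bibitem{ZKNC} D.~Zheleznyakov, E.~Kharlamov, W.~Nutt, D.~Calvanese, On expansion and
contraction of DL-Lite knowledge bases, arXiv:2001.09365.

\end{thebibliography}
\end{document}
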